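# Policy Mirror Descent with Local Clocks: Horizon-Free Acceleration, Optimal Gradient Complexity, and the Price of Sweeping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many regularizer gradients are needed to solve a discounted Markov decision process with smooth convex regularizers. Let $H=1/(1-\gamma)$ be the horizon and $\kappa=L/\max\{\mu,\epsilon/H\}$, where $L$ is the smoothness constant, $\mu\ge0$ the strong convexity modulus and $\epsilon$ the accuracy. Lan, who introduced this complexity measure, showed that policy mirror descent needs $\tilde O(\sqrt{\kappa H})$ gradients per state when $\kappa\ge H$. We present a method that needs only $\tilde O(\sqrt\kappa)$, and prove that no randomized algorithm can do better. Thus a Markov decision process costs no more gradients than it would if its states were unrelated convex programs. The method runs Nesterov's acceleration on a separate clock at each state. We also show that treating the states unevenly is necessary: algorithms that work in sweeps over the states have complexity $\tilde\Theta(\min\{\kappa,\sqrt{\kappa H}\})$. The upper bound extends to weakly smooth regularizers, convex constraints and sampled transitions.

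## 1 Introduction

This paper asks whether the horizon of a sequential decision problem multiplies the cost of the convex optimization inside it. Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, costs $c_s\in\mathbb R^{\mathcal A}$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns to each state a point $\pi_s$ of the simplex $\Delta$ over $\mathcal A$. Following Lan [18], its value is

$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t g_{s_t}(\pi_{s_t})\,\Big|\,s_0=s\Big],\qquad g_s(p)=\langle c_s,p\rangle+\phi_s(p)+\mu D(p,\pi_0).\tag{1.1}$$

Here $D$ is the Kullback–Leibler divergence, $\pi_0$ is the uniform distribution, and $\mu\ge0$. The regularizers $\phi_s$ are convex and smooth:

$$0\le\phi_s(p)-\phi_s(u)-\langle\nabla\phi_s(u),p-u\rangle\le\tfrac L2\|p-u\|_1^2,\qquad p,u\in\Delta.\tag{1.2}$$

The strongly convex term is written separately because $D(\cdot,\pi_0)$ is not smooth on $\Delta$. Let $\pi^*$ be an optimal policy and $V^*$ its value. A policy is *$\epsilon$-optimal* if $V^\pi(s)-V^*(s)\le\epsilon$ at every state.

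The functions $\phi_s$ may describe penalties, risks or utilities, and they are given as black boxes. A *query* at state $s$ and point $p$ returns $\phi_s(p)$ and $\nabla\phi_s(p)$. The other data are known, except in Subsection 4.3, where $P$ is sampled. We write

$$H=\frac1{1-\gamma},\qquad\kappa=\frac{L}{\max\{\mu,\epsilon/H\}}.$$

If every state is absorbing, the problem splits into convex programs, each to be solved to accuracy $\epsilon/H$. Nesterov's method [20] then takes $\tilde O(\sqrt\kappa)$ queries per state. In general the states are coupled, and the problem is nonconvex in $\pi$.

Lan [18, Section 6] initiated the study of this gradient complexity. He solved each subproblem of policy mirror descent (PMD) by an accelerated method. This takes $\tilde O(\sqrt{HL/\mu})$ gradients per state for $\mu>0$ and $\tilde O(H\sqrt{L/\epsilon})$ for $\mu=0$. Both bounds have the form $\tilde O(\sqrt{\kappa H})$, for $\kappa\ge H$. Later work on PMD and its relatives sharpened the iteration and sampling complexities [6, 14, 15, 22, 23]. To our knowledge, the gradient complexity has neither been improved nor matched by a lower bound.

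There is a reason to doubt that the factor $\sqrt H$ can be removed. The problem is convex in the occupancy measure, but there it is smooth only relative to an entropy. Relative smoothness gives the unaccelerated rate [4], and in general it does not permit acceleration [9], even for the entropy [1].

Our contributions are as follows.

Firstly, we remove the factor $\sqrt H$. Our method finds an $\epsilon$-optimal policy with $\tilde O(\sqrt\kappa)$ queries at each state (Theorem 2). This is $\tilde O(\sqrt{L/\mu})$ for strongly convex regularizers and $\tilde O(\sqrt{HL/\epsilon})$ for general convex ones. A state is queried again whenever its accumulated visitation has grown by a factor of about $1+\kappa^{-1/2}$. The bound is optimal among randomized algorithms (Theorem 3).

Secondly, we show that no method with the structure of PMD can achieve this bound. A *sweep* is a sequence of queries with at most one query per state, made adaptively and in any order. Every randomized algorithm needs $\tilde\Omega(\min\{\kappa,\sqrt{\kappa H}\})$ sweeps (Theorem 4), and this many suffice. Hence Lan's bound is optimal among sweeping methods when $H\le\kappa$. When $H\ge\kappa$, such methods cannot be accelerated at all.

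Thirdly, we extend the upper bound to Hölder-smooth and nonsmooth regularizers, and to convex constraints on the occupancy measure. When the transitions are sampled, it can be combined with the $\tilde O(1/\epsilon)$ sampling complexity of [18].

As in gradient sliding [17], the saving concerns the expensive oracle. Between queries we solve entropy-regularized MDPs that do not involve the black boxes. Their number can be made polylogarithmic in $|\mathcal S|$ (Proposition 1), but we do not claim to reduce the total arithmetic of PMD.

Several ingredients come from earlier work. Mixing the outputs of a planner is standard for convex objectives of the occupancy measure [12]. Our stepsize rule is modeled on that of Garg and Könemann [10], and refreshing on multiplicative growth resembles the doubling rule of [13]. The hard one-state functions adapt the smoothed maxima of Guzmán and Nemirovski [11]. Our counting argument is in the spirit of [5], and our comparison of runs follows lower bounds for parallel optimization [8, 19].

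Section 2 collects facts about occupancy measures. Section 3 presents the method, and Section 4 extends it. Section 5 proves the lower bounds, and Section 6 concludes.

### 1.1 Notation and terminology

Let $n=|\mathcal S|$ and assume $|\mathcal A|\ge2$. We write $(P_sV)(a)=\sum_{s'}P(s'|s,a)V(s')$, and $P^\pi$ for the transition matrix of $\pi$. The uniform policy is also denoted by $\pi_0$. Let $B$ be a known bound on $|\langle c_s,p\rangle+\phi_s(p)|$.

The divergence $D(p,q)=\sum_ap(a)\ln(p(a)/q(a))$ is convex in each argument. It satisfies $D(p,q)\ge\frac12\|p-q\|_1^2$ and $D(p,\pi_0)\le\ln|\mathcal A|$. The symbol $\tilde O$ hides factors polylogarithmic in $n$, $|\mathcal A|$, $H$ and $(B+L+\mu)/\epsilon$. Increasing $L$ if necessary, we assume $\kappa\ge1$.

## 2 Occupancy Measures and Linearized Problems

Define the Bellman gap $\mathrm{gap}_s(p)=g_s(p)+\gamma\langle P_sV^*,p\rangle-V^*(s)$. It is nonnegative and vanishes at $\pi^*_s$. The following is a form of the performance difference lemma.

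**Lemma 1.** *For every policy $\pi$,*
$$V^\pi-V^*=\mathrm{gap}^\pi+\gamma P^\pi(V^\pi-V^*),\qquad\mathrm{gap}^\pi(s):=\mathrm{gap}_s(\pi_s).$$
*In particular, $\mathrm{gap}^\pi(s)\le V^\pi(s)-V^*(s)\le H\|\mathrm{gap}^\pi\|_\infty$.*

*Proof.* Subtract $V^*(s)$ from $V^\pi(s)=g_s(\pi_s)+\gamma\langle P_sV^\pi,\pi_s\rangle$. The inequalities follow by expanding $(I-\gamma P^\pi)^{-1}$. ∎

Fix a positive initial distribution $\rho$. The visitation distribution $d^\pi=(1-\gamma)\rho^\top(I-\gamma P^\pi)^{-1}$ satisfies $d^\pi_s\ge\rho_s/H$. We work with

$$F(\pi):=\sum_sd^\pi_s\,g_s(\pi_s)=(1-\gamma)\langle\rho,V^\pi\rangle,\qquad\mathcal D(\pi):=\sum_sd_s^{\pi^*}D(\pi^*_s,\pi_s),$$

and put $F^*=F(\pi^*)$. The occupancy measure of $\pi$ is $x^\pi(s,a)=d^\pi_s\pi_s(a)$. The next fact is classical [2].

**Lemma 2.** *Let $\Gamma,\alpha>0$ and $W=\Gamma d^{\bar\pi}$. Given a policy $\pi$, define*
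$$\bar\pi'_s=\frac{W_s\bar\pi_s+\alpha d_s^\pi\pi_s}{W_s+\alpha d^\pi_s},\qquad W'_s=W_s+\alpha d_s^\pi,\qquad\Gamma'=\Gamma+\alpha.\tag{2.1}$$
*Then $W'=\Gamma'd^{\bar\pi'}$ and $\Gamma'x^{\bar\pi'}=\Gamma x^{\bar\pi}+\alpha x^\pi$.*

*Proof.* Both occupancy measures satisfy
$$\sum_ax(s',a)=(1-\gamma)\rho_{s'}+\gamma\sum_{s,a}x(s,a)P(s'|s,a),$$
so their weighted average does too. That average equals $W'_s\bar\pi'_s(a)/\Gamma'$. Hence $W'/\Gamma'$ solves the linear system whose unique solution is $d^{\bar\pi'}$. ∎

We call (2.1) *merging $\pi$ with weight $\alpha$*, and we call $W_s$ the *mass* of $s$.

Given affine functions $\ell_s$, a positive policy $v$ and $\lambda>0$, the *linearized problem* is the MDP with state costs and objective

$$m_s(p)=\langle c_s,p\rangle+\ell_s(p)+\mu D(p,\pi_0)+\lambda D(p,v_s),\qquad M(\pi)=\sum_sd^\pi_sm_s(\pi_s).\tag{2.2}$$

Its greedy policy for a vector $V$ has the closed form of a PMD step:

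$$\pi_s(a)\propto v_s(a)^{\lambda/(\lambda+\mu)}\exp\Big(-\frac{(c_s+\nabla\ell_s+\gamma P_sV)(a)}{\lambda+\mu}\Big).\tag{2.3}$$

Let $V^M$ and $\pi^M$ be its optimal value and policy. Value iteration approximates $V^M$ at the linear rate $\gamma$ and makes no queries.

**Lemma 3.** *If $\|V-V^M\|_\infty\le\xi/4$, then the policy (2.3) satisfies*
$$M(\pi)+(\lambda+\mu)\mathcal D(\pi)\le M(\pi^*)+\xi.\tag{2.4}$$

*Proof.* By (2.3), the Bellman gap of the linearized problem is $(\lambda+\mu)D(p,\pi^M_s)$. Lemma 1 therefore gives, for every policy $\pi'$,
$$M(\pi')-M(\pi^M)=(\lambda+\mu)\sum_sd_s^{\pi'}D(\pi'_s,\pi^M_s).$$
Taking $\pi'=\pi^*$ proves (2.4) for $\pi^M$ with $\xi=0$. Also by (2.3), $|\ln\pi_s(a)-\ln\pi^M_s(a)|\le\xi/(2(\lambda+\mu))$. So replacing $\pi^M$ by $\pi$ increases each of the two terms on the left of (2.4) by at most $\xi/2$. ∎

## 3 Policy Mirror Descent with Local Clocks

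For use in Section 4, we allow an error $\delta\ge0$ in the smoothness condition:

$$0\le\phi_s(p)-\phi_s(u)-\langle\nabla\phi_s(u),p-u\rangle\le\tfrac L2\|p-u\|_1^2+\delta.\tag{3.1}$$

### 3.1 Acceleration with an unknown weight

An accelerated method chooses its query point using the weight with which the next iterate will be averaged. In (2.1) this weight is $\alpha d_s^\pi/(W_s+\alpha d^\pi_s)$. It varies from state to state and is not known until after the query. The next lemma shows that an upper bound on the weight is enough.

**Lemma 4.** *Let $p,v,z\in\Delta$ and $\theta\in(0,1]$. Let $\ell$ be the tangent of $\phi_s$ at $(1-\theta)p+\theta v$. Then for every $t\in[0,\theta]$,*
$$\phi_s((1-t)p+tz)\le(1-t)\phi_s(p)+t\big[\ell(z)+L\theta D(z,v)+\delta/\theta\big].$$

*Proof.* The left side is convex in $t$ and the right side is affine, so it suffices to check the endpoints. There is equality at $t=0$. At $t=\theta$, (3.1) bounds the left side by
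$$(1-\theta)\ell(p)+\theta\ell(z)+\tfrac12L\theta^2\|z-v\|_1^2+\delta.$$
Now use $\ell(p)\le\phi_s(p)$ and $\frac12\|z-v\|_1^2\le D(z,v)$. ∎

One gradient therefore remains usable until the mass of its state has grown by the factor $1/(1-\theta)$. This holds however that mass arrives, and even if some of it never does.

### 3.2 The basic method

The method maintains an averaged policy $\bar\pi$, the masses $W=\Gamma d^{\bar\pi}$, and a prox-center $v$. To *refresh* a state $s$ means:

- query $\phi_s$ at $(1-\theta)\bar\pi_s+\theta v_s$, and let $\ell_s$ be the tangent there;
- set the limit $U_s=W_s/(1-\theta)$, with $U_s=\infty$ if $\theta=1$.

**Algorithm 1** (PMD with local clocks).

*Input:* $\theta\in(0,1]$, $\xi\ge0$ and $K$. Set $\lambda=L\theta$, $\bar\pi=v=\pi_0$, $\Gamma=1$ and $W=d^{\pi_0}$.

*For* stages $k=1,\dots,K$:

1. Refresh every state. Set $b=\mu\Gamma/\lambda$ and $b'=b$.
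2. *While* $b'>0$, perform a step:
   - Compute a policy $\pi$ for the current linearized problem, as in Lemma 3.
   - Set $\alpha=\min\{b',\ \min_s(U_s-W_s)/d_s^\pi\}$.
   - Merge $\pi$ with weight $\alpha$, and decrease $b'$ by $\alpha$.
   - Refresh every state with $W_s=U_s$.
3. Replace $v$ by $b^{-1}\sum_t\alpha_t\pi^t$, where $(\pi^t,\alpha_t)$ are the steps of this stage.

*Output:* $\bar\pi$.

The two averages use different weights. The policy $\bar\pi$ is averaged by visitation, because its cost is measured under its own visitation. The center $v$ is averaged with the same weights at all states, because $\mathcal D$ uses the fixed, unknown distribution $d^{\pi^*}$.

Let $M_t$ be the objective (2.2) formed with the tangents in force at step $t$. A superscript $+$ marks values at the end of the stage. The analysis uses only $\sum_t\alpha_t=b$ and the following two properties.

**(C1)** No mass $W_s$ ever exceeds its current limit $U_s$.

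**(C2)** $\sum_t\alpha_tM_t(\pi^t)+b(\lambda+\mu)\mathcal D(v^+)\le\sum_t\alpha_tM_t(\pi^*)+b\xi$.

In Algorithm 1, (C1) holds by the choice of $\alpha$. Property (C2) follows from (2.4) and the convexity of $\mathcal D$.

**Lemma 5.** *Let $\mu>0$. A stage satisfying (C1) and (C2) has*
$$\Gamma^+\big[F(\bar\pi^+)-F^*+\mu\mathcal D(v^+)\big]\le\Gamma\big[F(\bar\pi)-F^*+\mu\mathcal D(v)\big]+b(\xi+\delta/\theta).$$

*Proof.* Fix $s$, and divide the stage into periods at the refreshes of $s$. Consider a period that starts with mass $W_s$ and average $p$. Its steps add the masses $w_t=\alpha_td_s^{\pi^t}$. Put $w=\sum w_t$ and $z=\sum w_t\pi^t_s/w$. By (2.1), the period ends with the average $p'=(W_sp+wz)/(W_s+w)$.

By (C1), $w/(W_s+w)\le\theta$. Lemma 4 and Jensen's inequality give
$$(W_s+w)\phi_s(p')-W_s\phi_s(p)\le\sum_tw_t\big[\ell_s(\pi_s^t)+\lambda D(\pi^t_s,v_s)+\delta/\theta\big].$$
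Adding Jensen's inequality for the convex function $g_s-\phi_s$, we obtain
$$(W_s+w)g_s(p')-W_sg_s(p)\le\sum_tw_t\big[m_s(\pi^t_s)+\delta/\theta\big].$$

Sum over periods and states. By Lemma 2, $\sum_sW_sg_s(\bar\pi_s)=\Gamma F(\bar\pi)$ at all times. Hence

$$\Gamma^+F(\bar\pi^+)-\Gamma F(\bar\pi)\le\sum_t\alpha_tM_t(\pi^t)+b\delta/\theta.\tag{3.2}$$

Tangents lie below $\phi_s$, so $M_t(\pi^*)\le F^*+\lambda\mathcal D(v)$. By (C2), the right side of (3.2) is at most
$$bF^*+b\lambda\mathcal D(v)-b(\lambda+\mu)\mathcal D(v^+)+b(\xi+\delta/\theta).$$
The result follows because $b=\Gamma^+-\Gamma$, $b\lambda=\mu\Gamma$ and $b(\lambda+\mu)=\mu\Gamma^+$. ∎

**Theorem 1.** *Suppose that $\mu>0$ and (3.1) holds, and let $\Gamma_K=(1+\mu/(L\theta))^K$. Algorithm 1 terminates with*
$$F(\bar\pi)-F^*+\mu\mathcal D(v)\le\frac{F(\pi_0)-F^*+\mu\ln|\mathcal A|}{\Gamma_K}+\xi+\frac\delta\theta.\tag{3.3}$$
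*It queries state $s$ at most $K+\theta^{-1}\ln(H\Gamma_K/\rho_s)$ times.*

*Proof.* The mass $W_s$ is nondecreasing. It starts at a value of at least $\rho_s/H$ and never exceeds $\Gamma_K$. At each refresh of $s$ in line 2, it has grown by the factor $1/(1-\theta)\ge e^\theta$ since the previous refresh. This gives the query bound.

Every step except the last one of a stage causes a refresh, so the algorithm terminates. Summing Lemma 5 over the stages and using $\mathcal D(\pi_0)\le\ln|\mathcal A|$ gives (3.3). ∎

Linear convergence lets us pass from the average over $\rho$ to every state at only logarithmic cost. To cover general convex regularizers as well, we perturb the problem as in [18]. Put

$$\hat\mu=\max\Big\{\mu,\frac{\epsilon}{2H\ln|\mathcal A|}\Big\},\qquad\text{so that}\qquad\frac L{\hat\mu}\le2\kappa\ln|\mathcal A|.\tag{3.4}$$

Replacing $\mu$ by $\hat\mu$ raises each value by an amount in $[0,\epsilon/2]$. An $\epsilon/2$-optimal policy for $\hat\mu$ is therefore $\epsilon$-optimal for $\mu$.

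**Theorem 2.** *Under (1.2), for any $\mu\ge0$, an $\epsilon$-optimal policy can be computed deterministically with*
$$O\Big(\big(1+\sqrt{L/\hat\mu}\,\big)\ln\frac{4nH(2B+\hat\mu\ln|\mathcal A|)}{\epsilon}\Big)=\tilde O(\sqrt\kappa)$$
*queries at each state.*

*Proof.* Replace $\mu$ by $\hat\mu$, and $L$ by $\max\{L,\hat\mu\}$. Run Algorithm 1 with uniform $\rho$ and
$$\theta=\sqrt{\hat\mu/L},\qquad\xi=\frac\epsilon{4nH},\qquad K=\Big\lceil\frac2\theta\ln\frac{4nH(2B+\hat\mu\ln|\mathcal A|)}\epsilon\Big\rceil.$$
Then $\Gamma_K=(1+\theta)^K\ge e^{K\theta/2}$, so (3.3) gives $F(\bar\pi)-F^*\le\epsilon/(2nH)$. Since $V^{\bar\pi}\ge V^*$, every state satisfies
$$V^{\bar\pi}(s)-V^*(s)\le nH\,(F(\bar\pi)-F^*)\le\epsilon/2.$$
Finally, $\ln\Gamma_K\le K\theta$, so each state is queried at most $2K+\theta^{-1}\ln(nH)$ times. ∎

### 3.3 Reducing the number of linearized problems

Algorithm 1 may solve $\tilde O(n\sqrt\kappa)$ linearized problems, since a step can refresh a single state. For large state spaces, we can instead move the policy so slowly that (C1) holds with stepsizes fixed in advance.

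Take the setting and parameters in the proof of Theorem 2, and write $\mu$ for $\hat\mu$. Then $b=\theta\Gamma$. Put
$$t_0=\Big\lceil H\ln\frac{16nH}\theta\Big\rceil,\qquad\eta=\frac{\theta^2}{64Ht_0},\qquad N=\Big\lceil\frac{\ln(2nH)}{\ln(1+\eta)}\Big\rceil.$$
Define $\alpha_0,\dots,\alpha_N$ by $\alpha_0+\dots+\alpha_t=b(1+\eta)^{t-N}$. Replace lines 2 and 3 of Algorithm 1 by the following.

- For $t=0,\dots,N$, let $\pi^t$ minimize $\sum_{i\le t}\alpha_iM_i$, and merge it with weight $\alpha_t$. Then refresh each state whose mass has grown by a factor of at least $1+\theta/2$ since its last refresh.
- Set $v=\pi^N$.

Up to scaling, $\sum_{i\le t}\alpha_iM_i$ is again a problem of the form (2.2), with averaged tangents.

**Proposition 1.** *This variant satisfies Theorem 2 and solves $\tilde O(H^2\kappa^{3/2})$ linearized problems.*

*Proof.* Induction on $N$ gives $\sum_t\alpha_tM_t(\pi^t)\le\sum_t\alpha_tM_t(\pi^N)$, which is the "be the leader" inequality of [16]. Applying Lemma 3 to the averaged problem then gives (C2) with $\xi=0$.

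We now verify (C1). By (1.2), two tangents of $\phi_s$ differ by at most $2L$ on $\Delta$. So one step changes the averaged tangents by at most $2L\eta$, and the optimal action values by at most $2L\eta H$. By (2.3), $\pi^t\le e^{4\eta H/\theta}\pi^{t-1}$ entrywise.

Compare the two policies on trajectories of length less than $t_0$, and bound the remaining discounted weight by $\gamma^{t_0}$. Since all visitation probabilities are at least $1/(nH)$,
$$d_s^{\pi^t}\le e^{\theta/16}d_s^{\pi^{t-1}}+\gamma^{t_0}\le\big(e^{\theta/16}+\theta/16\big)d_s^{\pi^{t-1}}\le e^{\theta/8}d_s^{\pi^{t-1}}.$$
Also $\alpha_t\le(1+\eta)\alpha_{t-1}$. Hence the increments $w_t=\alpha_td_s^{\pi^t}$ satisfy $w_t\le e^{\theta/4}w_{t-1}\le(1+\theta/2)w_{t-1}$.

Let $W^{(t)}$ be the mass of $s$ before step $t$. We claim that $w_t\le\frac\theta2W^{(t)}$. For $t=0$, this follows from $\alpha_0\le\theta\Gamma/(2nH)$ and $W^{(0)}\ge\Gamma/(nH)$. Inductively,
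$$w_t\le w_{t-1}+\tfrac\theta2w_{t-1}\le\tfrac\theta2\big(W^{(t-1)}+w_{t-1}\big)=\tfrac\theta2W^{(t)}.$$
Between refreshes, the mass therefore grows by a factor of at most $(1+\theta/2)^2\le1/(1-\theta)$. This is (C1).

Thus (3.3) holds. The query count of Theorem 1 changes only by a constant factor, and the number of linearized problems is $K(N+1)=\tilde O(H^2/\theta^3)$. ∎

## 4 Generalized Problem Classes

### 4.1 Weakly smooth and nonsmooth regularizers

Suppose that $\mu=0$, and that instead of (1.2) the convex functions $\phi_s$ satisfy
$$\|\nabla\phi_s(p)-\nabla\phi_s(u)\|_\infty\le L_\nu\|p-u\|_1^\nu$$
for some $\nu\in[0,1]$. For $\nu=0$ the oracle returns subgradients. We use the reduction to (3.1) from [7].

**Proposition 2.** *For any given initial distribution $\rho'$, a policy with $\langle\rho',V^\pi-V^*\rangle\le\epsilon$ can be found with $\tilde O\big(1+(HL_\nu/\epsilon)^{2/(1+3\nu)}\big)$ queries per state.*

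*Proof.* Put $\epsilon'=\epsilon/H$, and increase $L_\nu$ to $\epsilon'$ if it is smaller. Let
$$\theta=(\epsilon'/L_\nu)^{2/(1+3\nu)},\qquad\delta=\epsilon'\theta/8,\qquad L=16\epsilon'/\theta^2.$$
The linearization error at distance $t$ is at most $L_\nu t^{1+\nu}$. This equals $\delta$ at $t_1=8^{-1/(1+\nu)}\theta^{3/2}$. For $t\ge t_1$ it is at most $\delta t^2/t_1^2\le Lt^2/2$. Hence (3.1) holds.

Add an entropy term with $\mu=\epsilon'/(4\ln|\mathcal A|)$. Run Algorithm 1 with $\xi=\epsilon'/8$ and $\rho_s=\rho'_s/2+1/(2n)$. Since $\mu/(L\theta)=\theta/(64\ln|\mathcal A|)$, Theorem 1 gives $F(\bar\pi)-F^*\le3\epsilon'/8$ with $\tilde O(1/\theta)$ queries per state. The perturbed value gap under $\rho'$ is then at most $3\epsilon/4$. Removing the perturbation costs at most $\epsilon/4$. ∎

This is the classical rate for a single convex program at accuracy $\epsilon/H$; see [7, 11].

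### 4.2 Constraints and general utilities

Let $\Psi$ be a known closed convex function of the occupancy measure, possibly taking the value $+\infty$. For example, $\Psi$ may be the indicator of the constraints of a constrained MDP. Assume that $\Psi(x^{\pi'})$ is finite for a given positive policy $\pi'$.

**Proposition 3.** *Start Algorithm 1 from $\bar\pi=\pi'$, $W=d^{\pi'}$ and $v=\pi_0$. Let each step use a minimizer of $M(\pi)+\Psi(x^\pi)$. Then Theorem 1 holds with $\xi=0$ for the objective $F(\pi)+\Psi(x^\pi)$, where $\pi^*$ is its minimizer and the initial gap is evaluated at $\pi'$.*

*Proof.* As a function of $x^\pi$, the objective $M$ is linear plus $(\lambda+\mu)\Omega$, where $\Omega(x^\pi)=\sum_sd_s^\pi D(\pi_s,\pi_0)$. The function $\Omega$ is convex, and its Bregman divergence of $x^{\pi^*}$ from $x^\pi$ is $\mathcal D(\pi)$ [21].

At a point with a zero coordinate, $\Omega$ has slope $-\infty$ towards $x^{\pi'}$, so the minimizer is positive. Its optimality condition gives (2.4) for $M+\Psi$, with $\xi=0$. By Lemma 2 and convexity,
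$$\Gamma^+\Psi(x^{\bar\pi^+})-\Gamma\Psi(x^{\bar\pi})\le\sum_t\alpha_t\Psi(x^{\pi^t}).$$
Add this to (3.2). The rest of the proof is unchanged. ∎

### 4.3 Sampled transitions

**Proposition 4.** *Let $\mu>0$ and $\vartheta\in(0,1)$, and suppose that $P$ is accessible only through a generative model. With probability at least $1-\vartheta$, an $\epsilon$-optimal policy can be found with $\tilde O(\sqrt{1+L/\mu})$ queries per state and*
$$N=\Big\lceil\frac{8H^5B^2}{\mu\epsilon}\ln\frac{2n|\mathcal A|}\vartheta\Big\rceil$$
*samples per state-action pair.*

*Proof.* Let hats denote the empirical MDP. Use Theorem 2 to find an $\epsilon'$-optimal policy $\pi$ for it, where $\epsilon'=\epsilon/(4H)$.

We have $\|V^*\|_\infty\le HB$. By Hoeffding's inequality, with probability at least $1-\vartheta$,
$$\|(\hat P-P)V^*\|_\infty\le\zeta:=HB\sqrt{2\ln(2n|\mathcal A|/\vartheta)/N}.$$
Contraction of the Bellman operator then gives $\gamma\|\hat P\hat V^*-PV^*\|_\infty\le H\zeta$.

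By Lemma 1, the empirical Bellman gap of $\pi_s$ is at most $\epsilon'$. By strong convexity, the true gap is at least $\frac\mu2\|\pi_s-\pi^*_s\|_1^2$. Therefore
$$\mathrm{gap}_s(\pi_s)\le\epsilon'+H\zeta\|\pi_s-\pi^*_s\|_1\le\epsilon'+\tfrac12\mathrm{gap}_s(\pi_s)+H^2\zeta^2/\mu.$$
Lemma 1 now yields $\|V^\pi-V^*\|_\infty\le2H\epsilon'+2H^3\zeta^2/\mu\le\epsilon$. ∎

The total of $\tilde O(n|\mathcal A|H^5B^2/(\mu\epsilon))$ samples has the same order as in [18, Section 5.1], once the two factors $\log_\gamma(\cdot)$ there are expressed through $H$.

## 5 Lower Complexity Bounds

Throughout this section, algorithms may be randomized and have unlimited computing power. They know everything except the functions $\phi_s$. We treat the output policy as one further query at each state. We write $\Lambda=\ln\kappa$, and assume that $\kappa$ exceeds a sufficiently large absolute constant $\kappa_0$.

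### 5.1 Locked actions

We first need a smoothed maximum that ignores small coordinates. Fix $\beta>0$ and $N\ge3$, and let $a=1+1/\ln N$. For a vector $y$ with at most $N$ coordinates, define
$$\mathrm{smax}(y)=\max_w\Big\{\langle w,y\rangle+\tfrac\beta2\big(1-\|w\|_a^2\big)\Big\},$$
where $w$ ranges over probability vectors. Call coordinate $i$ *active* if $y_i>\max y-\beta$.

**Lemma 6.** *The function $\mathrm{smax}$ is convex, and $\max y\le\mathrm{smax}(y)\le\max y+\beta/2$. Its gradient is $(e^2\ln N/\beta)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Inactive coordinates have zero partial derivative, and deleting them changes neither the value nor the other partial derivatives.*

*Proof.* Convexity and the two bounds are immediate. The function $\frac12\|w\|_a^2$ is $(a-1)$-strongly convex in $\|\cdot\|_a$ [3], and $\|w\|_1\le e\|w\|_a$. The Lipschitz bound follows by duality, and the gradient is the maximizer $w$.

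The partial derivatives of $\frac12\|w\|_a^2$ lie in $[0,1]$, and are positive where $w_i>0$. So moving weight from an inactive coordinate to a largest one strictly increases the objective. The maximizer therefore vanishes on inactive coordinates. ∎

Let $T$ be a power of two and $Z$ a $T\times T$ Hadamard matrix. Put $\tau=T^{-1/2}$ and $\beta=\tau/(8T)$. For $z=(z^+,z^-)\in\mathbb R_+^{2T}$, let $|z|$ be the sum of its entries, and let $x(z)=Z(z^+-z^-)$.

A *key* is a pair $(\sigma,o)\in\{\pm1\}^T\times\{1,\dots,T\}^T$. The *lock* with this key consists of the affine functions
$$y_0(z)=\tau\big(|z|-\tfrac12\big),\qquad y_i(z)=y_0(z)+\beta o_i-\sigma_ix_i(z),\quad1\le i\le T.$$
A lock is *free* if $y_0$ is omitted from this list.

Take $2JT$ actions, divided into $J$ groups of size $2T$ called *letters*. Write $p=(p^1,\dots,p^J)$ accordingly, and put one lock on each letter. With $N=3JT$, define

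$$\phi(p)=\frac G\tau\,\mathrm{smax}\big(0,\ \{y_i^j(p^j)\}_{i,j}\big),\qquad G=\frac L{240\,T^2\ln N}.\tag{5.1}$$

Each $y_i^j$ is $2$-Lipschitz in $\ell_1$. By Lemma 6, $\phi$ has smoothness constant at most $4e^2G\ln N/(\tau\beta)=32e^2GT^2\ln N\le L$. Also $0\le\phi\le L$.

We say that $p$ *touches* the lock on letter $j$ if $|p^j|>\tau/8$. It *opens* that lock if, in addition, $\sigma_ix_i(p^j)>0$ for all $i$. A point touches at most $8\sqrt T$ locks.

**Lemma 7.**

*(a) If $p$ does not touch a lock, no coordinate of that lock is active.*

*(b) If $p$ does not open a lock, the answer at $p$ does not depend on whether that lock is free. Moreover, $\phi(p)\ge G(|p^j|-\frac12)$ unless the lock on $j$ is free and $p$ opens it.*

*(c) If the lock on $j$ is free, there is a point $p$ with $|p^j|=1$ and $\phi(p)=0$.*

*Proof.* (a) Since $|x_i(z)|\le|z|\le\tau/8$, every function of the lock is at most $-3\tau/8+\tau/8+\tau/8\le-\beta$. The maximum in (5.1) is at least $0$.

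(b) Either (a) applies, or $\sigma_ix_i\le0$ for some $i$, in which case $y_i\ge y_0+\beta$. In both cases $y_0$ is inactive when present. The inequality follows from $\mathrm{smax}\ge y_0$.

(c) The vector $Z^{-1}\tau\sigma$ has Euclidean norm $\tau$, and hence $\ell_1$-norm at most $1$. Take its positive and negative parts as $z^+$ and $z^-$. Add equal amounts to $z_1^+$ and $z_1^-$ so that $|z|=1$. Then $y_i(z)\le\tau/2+\tau/8-\tau\le-\beta$ for $i\ge1$. At the point with $p^j=z$, only the constant coordinate is active, so $\phi(p)=0$. ∎

**Lemma 8.** *Let $q=\lfloor T/(8\ln(3T))\rfloor$. Choose the key of one lock uniformly at random, and fix everything else, including the random bits of the algorithm. The probability that one of the first $q$ queries touching this lock opens it is at most $e^{-T/8}$.*

*Proof.* We count the keys for which this happens. Suppose that the $t$-th touching query is the first to open the lock, with $t\le q$. Say that $i\in\{1,\dots,T\}$ is *exposed* by the first of the $t-1$ earlier touching queries at which $y_i$ is active, if there is one. Record the following data:

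- the number $t$;
- for each exposed $i$, the index of the exposing query, the sign $\sigma_i$, and the parity of $o_i$;
- for each unexposed $i$, the offset $o_i$;
- for each query that exposes some index, the offset of the least index it exposes.

There are at most $q\,T^{q-1}(T+4q)^T\le T^q(3T/2)^T$ records.

We recover the key from its record by simulating the algorithm. By Lemma 7(a), a query that does not touch the lock can be answered without the key.

Consider one of the first $t-1$ touching queries. The record lists the indices it exposes. If there are any, it gives the value $y_i$ of the least one. Each of the others has a value at distance less than $\beta$ from this one. Its offset is thus confined to an open interval of length $2$, and is determined by its parity. All active coordinates are now known. By Lemma 6, we obtain the answer by deleting those $y_i$, $i\ge1$, of this lock that are not yet exposed.

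The simulation therefore reaches the $t$-th touching query. That query opens the lock, so it reveals all the signs. As there are $(2T)^T$ keys, the probability is at most $T^q(3/4)^T\le e^{T/8-T/4}$. ∎

### 5.2 Optimality of the gradient complexity

**Theorem 3.** *Let $\gamma,L,\mu,\epsilon$ satisfy $\kappa\ge\kappa_0$, and let $n\ge1$. Consider any algorithm that makes at most $n\sqrt\kappa/\Lambda^3$ queries in total. There is an instance with $n$ states, $|\mathcal A|\le\kappa$ and $B\le L$ on which its output fails to be $\epsilon$-optimal with probability at least $1/2$.*

*Proof.* Let all states be absorbing, with $c=0$ and $J=1$. Give each state a free lock with an independent uniform key. Let $T$ be the largest power of two not exceeding $\sqrt\kappa/\Lambda^{3/2}$. Then $G=\Omega(\Lambda^2)\max\{\mu,\epsilon/H\}$ and $q\ge2\sqrt\kappa/\Lambda^3$.

By Lemma 7, if $\pi_s$ does not open the lock at $s$, then
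$$V^\pi(s)-V^*(s)\ge H\big(G/2-\mu\ln(2T)\big)>\epsilon.$$
At least half of the states receive fewer than $q$ queries before the output. Success therefore requires at least half of the locks to be opened within their first $q$ touching queries. By Lemma 8 and Markov's inequality, this has probability at most $2e^{-T/8}\le1/2$. Averaging over the keys gives a fixed instance. ∎

### 5.3 Complexity of sweeping methods

We now arrange locks along a hidden path, so that an algorithm is forced to work on them nearly one at a time.

**Theorem 4.** *Let $\gamma\ge1/2$ and $\kappa\ge\kappa_0$. Consider any algorithm that makes at most*
$$\min\{\kappa,\sqrt{\kappa H}\}/\Lambda^7$$
*sweeps. There is an instance with deterministic transitions, $\ln n=O(\Lambda^2)$, $\ln|\mathcal A|=O(\Lambda)$ and $B\le L$ on which, with probability at least $1/2$, its output satisfies $V^\pi(s)-V^*(s)>\epsilon$ at every state.*

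Because the failure occurs at every state, the bound also applies to any weighted criterion. This includes the stationary weighting used in [18].

*Proof.* Set
$$K=\big\lfloor\min\{H/2,\ \kappa/\Lambda^6\}\big\rfloor,\qquad r=\lceil4\ln(8K)\rceil.$$
Let $T$ be the largest power of two not exceeding $\sqrt{\kappa/K}/\Lambda^{3/2}$. Put $J=32K^3T^2$ and $R=\lceil K/r\rceil q$. Then $T\ge\Lambda^{3/2}/2$ and $\ln N=O(\Lambda)$. For large $\kappa$ we therefore have

$$\gamma^K\ge\tfrac12,\qquad K(\tfrac34)^r\le\tfrac18,\qquad Ke^{-T/8}\le\tfrac14,\qquad\frac G{K+1}=\Omega(\Lambda^2)\max\{\mu,\epsilon/H\}.\tag{5.2}$$

Moreover, $R\le KT$ and $R=\Omega(\sqrt{\kappa K}/\Lambda^{7/2})$. So the algorithm makes at most $R$ sweeps, counting its output as one.

*The instance.* The states form layers $0,\dots,K$. A state in layer $k$ is a word of $\min\{k,r\}$ letters, which records the most recent letters played. Layer $0$ consists of a single *root*.

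In a layer $k<K$, an action of letter $j$ moves to the next layer. It appends $j$ to the word and keeps the last $r$ letters. These states have $c=0$ and the regularizer (5.1), with independent uniform keys on all locks.

In layer $K$, we set $\phi=0$ and every action leads to the root. The cost there is $0$ at the word consisting of ones, and $G/4$ elsewhere.

Draw a hidden word $\omega_1\cdots\omega_K$. Its letters are independent and uniform for $k\le K-r$, and equal to $1$ for $k>K-r$. Let *lock $k$* be the lock on letter $\omega_k$ at the state reached by $\omega_1\cdots\omega_{k-1}$. Exactly these $K$ locks are free. Neither $P$ nor $c$ depends on the hidden data.

*Step 1: a policy that does not open lock 1 is bad at every state.* By Lemma 7(c), some policy follows $\omega$ and pays only the entropy term. Hence $V^*(\mathrm{root})\le H\mu\ln|\mathcal A|$.

Let $\pi$ be a policy that does not open lock 1. Call a state *expensive* if $\phi_s(\pi_s)\ge G/4$. By Lemma 7(b), at any other state below layer $K$, each letter has probability at most $3/4$, unless its lock is free and opened.

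Consider one passage from the root to layer $K$. We bound the probability that it meets no expensive state and has zero terminal cost.

- Passages whose first letter is $\omega_1$ contribute at most $3/4$.
- Any other such passage has a last wrong letter, at some position $k\le K-r$. Its states in layers $k,\dots,k+r-1$ record this letter, so they have no free lock. It must play the correct letter at each of them. These passages contribute at most $K(3/4)^r\le1/8$.

Thus a passage costs at least $G/32$ in expectation. All costs are nonnegative and passages repeat every $K+1$ steps, so
$$V^\pi(\mathrm{root})\ge\frac{\gamma^KG}{32(1-\gamma^{K+1})}\ge\frac{HG}{64(K+1)}.$$
Every state reaches the root at a deterministic time of at most $K$. By Lemma 1 and (5.2), every state $s$ satisfies
$$V^\pi(s)-V^*(s)\ge\frac H2\Big(\frac G{64(K+1)}-\mu\ln|\mathcal A|\Big)>\epsilon.$$

*Step 2: lock 1 is not opened within $R$ sweeps.* Fix the random bits of the algorithm. For $1\le l\le K$, let $I_l$ be the instance with the same keys in which only locks $l+1,\dots,K$ are free. It depends on $\omega$ only through the letters in positions greater than $l-r$.

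Let $k\le l-r$. The letter $\omega_k$ is uniform, and independent of $I_l$ and $\omega_1,\dots,\omega_{k-1}$ jointly. At any one state, the run on $I_l$ touches at most $8\sqrt TR$ locks. So it touches lock $k$ with probability at most $8KT^{3/2}/J$. By a union bound, the following event has probability at least $3/4$:

**(E1)** For all $l$ and all $k\le l-r$, the run on $I_l$ never touches lock $k$.

By Lemma 8 and (5.2), the next event also has probability at least $3/4$:

**(E2)** In the true run, none of the locks $1,\dots,K$ is opened by one of the first $q$ queries touching it.

Assume both events. Let $t_l$ be the sweep containing the first query of the true run that opens one of the locks $1,\dots,l$. Put $t_l=\infty$ if there is no such query. By Lemma 7(b), the true run and the run on $I_l$ make the same queries up to and including that one.

By (E1), no lock $k\le l-r$ is therefore touched before sweep $t_l$. By (E2), opening such a lock takes at least $q+1$ touching queries, and these lie in different sweeps. Hence
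$$t_{l-r}\ge t_l+q\quad\text{for }l>r,\qquad t_K\ge q+1.$$
Since $t_l$ is nonincreasing in $l$, we obtain $t_1\ge\lceil K/r\rceil q+1>R$. So with probability at least $1/2$ the output does not open lock 1. Step 1 and averaging over the hidden data complete the proof. ∎

The lower bound is attained. The second bound below is due to Lan [18] for his weighted criterion. We prove it for all states, using the value mirror descent recursion of [14].

**Proposition 5.** *An $\epsilon$-optimal policy can be found in $\tilde O(\min\{\kappa,\sqrt{\kappa H}\})$ sweeps.*

*Proof.* Replace $\mu$ by $\hat\mu$ from (3.4). With $\theta=1$, each stage of Algorithm 1 is a single sweep. Theorem 1 with uniform $\rho$ then gives the bound $\tilde O(\kappa)$.

Now let $\kappa\ge H$. We use the following guarantee for the accelerated method [18, Section 6.1]. Suppose that $\Phi-\phi_s-\mu'D(\cdot,\pi_0)$ is a known affine function, with $\mu'>0$. Then $O\big((1+\sqrt{L/\mu'})\ln(2+(L+\mu')\ln|\mathcal A|/\xi)\big)$ queries yield $y\in\Delta$ and a positive $x\in\Delta$ such that
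$$\Phi(y)+\mu'D(p,x)\le\Phi(p)+\xi\qquad\text{for all }p\in\Delta.$$

Put $\mu'=\mu/(1-\sqrt\gamma)\ge\mu H$ and $\lambda=\mu'-\mu=\sqrt\gamma\,\mu'$. Start from $V_0\equiv HB$ and $v^0=\pi_0$. In iteration $k$, apply this guarantee at every state to
$$\Phi(p)=g_s(p)+\gamma\langle P_sV_k,p\rangle+\lambda D(p,v^k_s).$$
This takes $\tilde O(\sqrt{\kappa/H})$ sweeps. Set $(\pi_s^{k+1},v_s^{k+1})=(y,x)$ and $V_{k+1}(s)=g_s(y)+\gamma\langle P_sV_k,y\rangle$.

Let $E_k=V_k-V^*$ and $D_k(s)=D(\pi^*_s,v^k_s)$. By induction, $E_{k+1}\ge\mathrm{gap}^{\pi^{k+1}}\ge0$. Taking $p=\pi_s^*$ gives
$$E_{k+1}+\mu'D_{k+1}\le\gamma P^{\pi^*}E_k+\sqrt\gamma\,\mu'D_k+\xi.$$

Let $\nu$ be the visitation distribution of $\pi^*$ for discount $\sqrt\gamma$ and a uniform start. Then $\sqrt\gamma\,\nu P^{\pi^*}\le\nu$ and $\nu\ge1/(2nH)$. So $X_k=\langle\nu,E_k+\mu'D_k\rangle$ satisfies $X_{k+1}\le\sqrt\gamma X_k+\xi$.

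By Lemma 1, $\|V^{\pi^k}-V^*\|_\infty\le2nH^2X_k$ for $k\ge1$. With $\xi=\epsilon/(16nH^3)$, this is at most $\epsilon/2$ after $\tilde O(H)$ iterations. ∎

## 6 Concluding Remarks

The gradient complexity of regularized MDPs is $\tilde\Theta(\sqrt\kappa)$ per state. For methods that sweep the states, it rises to $\tilde\Theta(\min\{\kappa,\sqrt{\kappa H}\})$. The extra factor in the known bounds for PMD is thus caused by giving all states the same schedule, and it disappears when each state follows its own visitation.

Several questions remain. We do not know whether $\tilde O(\sqrt\kappa)$ gradients per state can be combined with the $\tilde O(H)$ policy evaluations of PMD. The instances of Theorem 4 have quasi-polynomially many states, and we have not optimized the logarithmic factors. Finally, the masses resemble visit counts, which suggests looking for a version of the method that runs along a single trajectory.
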